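# Search Constraints for Ceiling Points in Integer Linear Programs of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Saltzman and Hillier proved that every optimal solution of a bounded two-variable integer linear program with a nonzero objective is a 1-ceiling point of a constraint meeting the unit square about the optimum $\bar x$ of the linear programming relaxation. They conjectured the same for $n$ variables. This report shows that the conjecture is false for every $n\ge3$, even if the unit hypercube is enlarged by any factor depending only on $n$, and it proves the statements that take its place. For integer constraints with coefficients at most $\Delta$ in absolute value, every optimal solution is a 1-ceiling point of a constraint within $\ell_\infty$ distance $22\,n!\,\Delta^{n-2}$ of $\bar x$. The exponent $n-2$ is best possible. For arbitrary rational data, the unit step defining a 1-ceiling point is lengthened. With a step of $1+\varepsilon$, the distance required for fixed $n\geq 3$ has exact order $\varepsilon^{-(n-2)}$ as $\varepsilon\to0$. With a step of $n$, the constraints meeting any one unit hypercube about $\bar x$ suffice, and for $n\ge3$ no shorter step will do. With a step of $1+\alpha n$, the distance required grows exponentially with $n$ if $\alpha<1/4$ and is bounded if $\alpha>1/4$.

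## 1. Introduction and Overview

This report concerns the location of the optimal solutions of the pure, general integer linear program in $n\ge2$ variables,

$$
\begin{aligned}
\text{maximize }\ & c^Tx\\
\text{subject to }\ & Ax\le b\\
& x\ge0,\quad x\text{ integer}.
\end{aligned}\qquad (ILP)
$$

The data are rational and of any sign, and $A$ has no zero row. We assume throughout that $c\ne0$, that the linear programming relaxation $(LP_R)$ has an optimal solution $\bar x$, and that $(ILP)$ has an optimal solution $y$.

Saltzman and Hillier [SH] call an integer point a *1-ceiling point* of a constraint if it satisfies the constraint but a unit step along some coordinate axis violates it. Their algorithms [SHa, SHb] search for such points one constraint at a time, so it matters which constraints must be searched. For bounded problems with $n=2$ they show that $y$ is a 1-ceiling point of a constraint meeting the unit square with integer vertices that contains $\bar x$ [SH, Theorem 4]. They conjecture that this holds for all $n$ [SH, Conjecture 4a]. We know of no earlier resolution of the conjecture.

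We show that the conjecture fails for every $n\geq 3$, and we extend the planar theorem to all dimensions by lengthening the step or by searching farther from $\bar x$. Section 2 defines these two parameters, the reach and the search radius. Section 3 keeps the unit hypercube and proves that the least sufficient reach is exactly $n$ when $n\ge3$. Section 4 contains the main results. For fixed $n\geq 3$, the worst-case search radius has order $\Delta^{n-2}$ for 1-ceiling points of integer constraints with coefficients bounded by $\Delta$. It has order $\varepsilon^{-(n-2)}$ for arbitrary data and reach $1+\varepsilon$ with $\varepsilon$ small. The exponent $n-2$ accounts for the special position of the plane. Section 5 shows that the radius changes from exponential to bounded as the reach passes about $n/4$. Section 6 discusses the assumptions, and Section 7 illustrates the results on a three-variable problem.

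## 2. Ceiling Points of Reach $k$ and Their Properties

Constraint $(i)$, written $a_i^Tx\le b_i$, may be either a functional or a nonnegativity constraint. Its slack at $x$ is $s_i(x)\equiv b_i-a_i^Tx$. It *meets* a set if its hyperplane does. The $\ell_\infty$ distance from $\bar x$ to this hyperplane is

$$\delta_i\equiv s_i(\bar x)/\|a_i\|_1 .$$

As in [SH], a $UHC[\bar x]$ is a unit hypercube with integer vertices that contains $\bar x$. It is unique if no component of $\bar x$ is an integer. A constraint meeting a $UHC[\bar x]$ has $\delta_i\le1$.

**Definition 1** For a real number $k\ge1$, an integer vector $x$ is a *ceiling point of reach $k$* for constraint $(i)$, denoted $x=CP_k(i)$, if

$$0\le s_i(x)<k\|a_i\|_\infty .$$

Thus $x$ satisfies $(i)$, but a step of length $k$ along some axis violates it. The ceiling points of reach 1 are exactly the 1-ceiling points.†

† For $k>1$ the notion differs from the $d$-ceiling points of [SH, Definition 3]. There the step has length one, and $d$ counts the axes along which it causes a violation.

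**Definition 2** The *search radius* of the optimal solution $y$, relative to $\bar x$, is

$$\rho_k(y)\equiv\min\{\delta_i \mid y=CP_k(i)\}.$$

Its supremum over all $n$-variable problems and all their optimal solutions $\bar x$ and $y$ is denoted $R_n(k)$.

Enumerating the feasible $CP_k(i)$'s of the constraints with $\delta_i\le R_n(k)$ therefore finds every optimal solution. Both $\rho_k(y)$ and $R_n(k)$ are nonincreasing in $k$. The conjecture of [SH] would give $\rho_1(y)\le1$ for all bounded problems.

For a given $k$, we call constraint $(i)$ *loose* if $s_i(y)\ge k\|a_i\|_\infty$. Let $\bar A$ be the set of constraints binding at $\bar x$. By linear programming duality,

$$c=\sum_{i\in\bar A}\lambda_ia_i,\qquad \lambda_i\ge0\ \text{ and not all zero}. \tag{2.1}$$

The following lemma puts into algebraic form the feasibility and optimality cones used in [SH].

**Lemma 1a** Let $k\ge1$, $r\ge0$ and $h\equiv\bar x-y$.

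(a) $y=CP_k(i)$ for some $(i)$, and $\rho_k(y)<\|h\|_\infty+1$.

(b) If $\rho_k(y)>r$, then $c^Th\ge k\|c\|_\infty$.

(c) If $\rho_k(y)>r$ and $z=y+th+w$ with $0\le t\le1$, then

$$
s_i(z)\ge\begin{cases}\big(k(1-t)-\|w\|_1\big)\|a_i\|_\infty&\text{if $(i)$ is loose,}\\ \big(rt-\|w\|_\infty\big)\|a_i\|_1&\text{otherwise.}\end{cases}
$$

**Proof:** (a) As in [SH, Theorem 2], choose $j$ with $c_j\ne0$. The point $y+\operatorname{sign}(c_j)e_j$ is better than $y$, so it violates some constraint $(i)$. Then $s_i(y)<\|a_i\|_\infty$, and $s_i(\bar x)=s_i(y)-a_i^Th<(1+\|h\|_\infty)\|a_i\|_1$.

(b) Every constraint in $\bar A$ has $\delta_i=0$ and is therefore loose. By (2.1),

$$c^Th=\sum\lambda_is_i(y)\ge k\sum\lambda_i\|a_i\|_\infty\ge k\|c\|_\infty .$$

(c) We have $s_i(z)=(1-t)s_i(y)+ts_i(\bar x)-a_i^Tw$, and both slacks on the right are nonnegative. For a loose constraint, use $s_i(y)\ge k\|a_i\|_\infty$ and $a_i^Tw\le\|a_i\|_\infty\|w\|_1$. For any other, use $s_i(\bar x)>r\|a_i\|_1$ and $a_i^Tw\le\|a_i\|_1\|w\|_\infty$. ∎

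Two conventions will shorten the proofs. First, the upper bounds treat all constraints alike, so in proving them we may permute and reflect coordinates. Second, examples will be described as rational polytopes with $y=0$. Translating by $(N,\dots,N)$, for a large integer $N\ge k$, puts such an example in the form $(ILP)$ with redundant, loose nonnegativity constraints. The translation preserves the coefficients, slacks and distances of the other constraints, and it keeps integer data integer.

## 3. Search Constraints Meeting the Unit Hypercube

The rationale given in [SH] for the conjecture is that an improving integer point should lie about halfway between $y$ and $\bar x$. A parity argument, familiar from the work of Bell [Be] and Scarf [Sc], supplies a candidate for this point and shows what reach it needs.

**Theorem 1** Let $Q$ be any $UHC[\bar x]$. For every optimal solution $y$ of $(ILP)$ there is a constraint $(i)$ meeting $Q$ such that

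$$s_i(y)\le\|a_i\|_1\qquad\text{and}\qquad y=CP_n(i).$$

**Proof:** If $\bar x$ is an integer vector, then $c^Ty=c^T\bar x$, and (2.1) gives $s_i(y)=0$ for some $i\in\bar A$. So assume it is not.

Let $q$ be the vertex of $Q$ that is congruent to $y$ modulo 2. Then $z\equiv(y+q)/2$ is an integer vector, $\|q-\bar x\|_\infty\le1$, and $\|q-\bar x\|_1<n$. It therefore suffices to find a constraint meeting $Q$ with $s_i(y)\le|a_i^T(q-\bar x)|$.

Case I. $z$ violates a constraint $(i)$. Then $s_i(y)+s_i(q)<0$. Hence $s_i(q)<0\le s_i(\bar x)$, so $(i)$ meets $Q$. Moreover $s_i(y)<s_i(\bar x)-s_i(q)=a_i^T(q-\bar x)$.

Case II. $z$ is feasible. Then $c^Tq\le c^Ty$, since $y$ is optimal. By (2.1), some $i\in\bar A$ has $a_i^Tq\le a_i^Ty$. This constraint meets $Q$ at $\bar x$, and $s_i(y)\le s_i(q)=a_i^T(\bar x-q)$. ∎

For $n=2$, [SH, Theorem 4] lowers the reach from 2 to 1. We now show that no reduction is possible in any higher dimension. Let $B\equiv\{x\mid\|x\|_1\le1\}$.

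**Lemma 2a** Let $G$ be a box with integer vertices, possibly of lower dimension. Let $u\in G$ and $k\ge1$ be rational, with $\|u\|_1>k$. Suppose that the origin is the only integer point common to

$$P_1\equiv\operatorname{conv}(\{u\}\cup kB)\qquad\text{and}\qquad P_2\equiv\operatorname{conv}(\{0\}\cup G).$$

Then there is a bounded $(ILP)$ with a unique optimal solution $y$, whose relaxation has the unique optimal solution $\bar x=y+u$, and in which every constraint meeting $y+G$ is loose.

**Proof:** Let $P_2'\equiv P_2+[-\gamma,\gamma]^n$. The polytope $P_1$ has finitely many integer points and $P_2$ is closed. So for small rational $\gamma>0$, the origin is the only integer point of $P_1\cap P_2'$.

Take as constraints the facet inequalities of $P_1$ and $P_2'$. Those of $P_1$ hold on $kB$ and so are loose at $y=0$. Those of $P_2'$ do not meet $G$, which lies in the interior of $P_2'$. Since $u\notin kB$, it is a vertex of $P_1$, and we choose a rational $c$ maximized over $P_1$ only at $u$. ∎

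**Theorem 2** Let $n\ge3$ and $1\le k<n$. There is a bounded $(ILP)$ with unique optimal solutions $y$ and $\bar x$, and a unique $UHC[\bar x]$, such that $y$ is not a $CP_k(i)$ for any constraint $(i)$ meeting $UHC[\bar x]$.

**Proof:** By increasing $k$ we may assume it is rational and at least $n-1$. Put $\beta\equiv(n-k)/3$ and $\eta\equiv\beta/(2n)$, and let

$$G\equiv[0,1]\times[3,4]\times[1,2]^{n-2},\qquad u\equiv(1-n\eta,\ 3+\eta,\ 1+\eta,\dots,1+\eta).$$

Then $u$ is interior to $G$, and $\|u\|_1=n+2-\eta>k$. For $a\equiv(-1,1-\beta,1,\dots,1)$ we have

$$a^Tu=n-3\beta+(2n-1-\beta)\eta<n-2\beta,$$

while the maximum of $a^Tx$ on $kB$ is $k=n-3\beta$. Hence every $x\in P_1$ satisfies

$$a^Tx<n-2\beta\qquad\text{and}\qquad x_1+\dots+x_n<n+2. \tag{3.1}$$

Let $z=tg$, with $g\in G$ and $0<t\le1$, be a nonzero integer point of $P_2$. For $j\ge3$ the component $z_j$ is positive, so $z_j\ge1$ and $t\ge1/2$. Then $z_2\ge3/2$, so $z_2\ge2$. Finally, $z_1$ is 0 or 1.

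If $z_1=0$, then $a^Tz\ge2(1-\beta)+n-2=n-2\beta$. If $z_1=1$, then $t=1$ and $z_1+\dots+z_n\ge n+2$. In both cases (3.1) fails, so $z\notin P_1$, and Lemma 2a applies. ∎

Taking $k=1$ disproves [SH, Conjecture 4a] for every $n\ge3$. Since $k\|a_i\|_\infty\ge(k/n)\|a_i\|_1$, the same examples show that the bound $\|a_i\|_1$ in Theorem 1 cannot be multiplied by a constant less than one when $n\geq 3$.

## 4. Search Constraints Within a Larger Radius

We now ask how far from $\bar x$ the search must extend when the reach is less than $n$. Put $\nu\equiv n-2$ and

$$F(\varepsilon)\equiv\operatorname{vol}\{u\in[0,1]^\nu\mid u_1+\dots+u_\nu\le\varepsilon\},$$

with $F\equiv1$ if $\nu=0$. For $0<\varepsilon\le1$ we have $F(\varepsilon)=\varepsilon^\nu/\nu!$.

The plan is to find an improving integer point near the segment from $y$ to $\bar x$. One coordinate is made integer by the choice of position along the segment. A second is rounded, using the full unit step that the loose constraints allow. Only the other $n-2$ coordinates need to be approximated closely. For these we use Dirichlet's pigeonhole argument, with one additional linear form to control the objective.

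**Lemma 3a** Let $\varepsilon>0$ and $D\equiv e(n-1)/F(\varepsilon)$, and let $\theta,g\in\Re^\nu$ with $\|g\|_\infty\le1$. There are an integer $q\in[1,D]$ and a vector $v$ such that $q\theta+v$ is an integer vector and

$$\|v\|_1+|g^Tv|<\varepsilon .$$

**Proof:** If $\nu=0$, take $q=1$. Otherwise let $\sigma\equiv\varepsilon\nu/(\nu+1)$. The set $S\equiv\{u\in(-\frac12,\frac12)^\nu\mid\|u\|_1<\sigma/2\}$ has volume

$$F(\sigma)\ge\Big(\frac{\nu}{\nu+1}\Big)^\nu F(\varepsilon)>F(\varepsilon)/e .$$

On $S$ the form $g^Tu$ takes values in an interval of length $\sigma$. Divide that interval into $\nu$ equal parts. The points of $S$ belonging to one of the parts form a set $S'$ of volume greater than $1/D$.

The sets $q\theta+S'$, for $q=0,1,\dots,\lfloor D\rfloor$, have total volume greater than one in the torus $\Re^\nu/\mathbb Z^\nu$. Hence there are $q_1>q_2$ in this range and $u_1,u_2\in S'$ for which $(q_1-q_2)\theta+u_1-u_2$ is an integer vector. Take $q=q_1-q_2$ and $v=u_1-u_2$. Then $\|v\|_1+|g^Tv|<\sigma+\sigma/\nu=\varepsilon$. ∎

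**Lemma 3b** Let $1\le k\le n$ and $0<\varepsilon\le n-1$, and suppose that

$$\rho_k(y)>r\equiv\frac{22\,k\,n(n-1)}{F(\varepsilon)} .$$

Then there is an integer vector $z$ with $c^Tz>c^Ty$ that satisfies every constraint which is not loose, and for which

$$s_i(z)>(k-1-\varepsilon)\|a_i\|_\infty\qquad\text{for every loose constraint }(i).$$

**Proof:** After scaling $c$ and permuting and reflecting coordinates, assume $c_1=\|c\|_\infty=1$. Let $D$ be as in Lemma 3a and put $H\equiv4kD$. Since $8e<22$, we have $r\ge2nH$. By Lemma 1a, the vector $h=\bar x-y$ satisfies $\|h\|_\infty>2nH-1$ and $c^Th\ge k$.

We first select two distinct indices $p$ and $f$, with $|h_p|\ge H$.

Case I. Some $j\ge2$ has $|h_j|\ge H$. Take $p=j$ and $f=1$.

Case II. $|h_j|<H$ for all $j\ge2$. Take $p=1$ and $f=2$. Here $|h_1|>2nH-1$, while the other components contribute less than $(n-1)H$ in absolute value to $c^Th$. Since $c^Th>0$, it follows that $h_1>0$ and

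$$c^Th>(n+1)H-1>nH. \tag{4.1}$$

In either case there is $t_1\in[1/H,2/H]$ such that $t_1h_p$ is an integer. Let $\theta$ and $g$ be the restrictions of $t_1h$ and $c$ to the $n-2$ coordinates other than $p$ and $f$. Take $q$ and $v$ from Lemma 3a, and put $t\equiv qt_1$ and $\Gamma\equiv|g^Tv|$. Then

$$\frac1H\le t\le\frac{2D}{H}=\frac1{2k}.$$

Define $w$ to equal $v$ on those $n-2$ coordinates, and set $w_p=0$. Choose

$$w_f\in(\Gamma-kt,\ \Gamma-kt+1]$$

so that $th_f+w_f$ is an integer. Then $z\equiv y+th+w$ is an integer vector.

Since $-w_f<kt\le1-kt$, we have $|w_f|\le\Gamma+1-kt$. Consequently

$$\|w\|_1\le\|v\|_1+\Gamma+1-kt<1+\varepsilon-kt<n. \tag{4.2}$$

Lemma 1a(c) now gives the stated inequality for the loose constraints. It also shows that $z$ satisfies the others, because $rt\ge2n>\|w\|_\infty$.

It remains to compare objective values. In Case I,

$$c^T(z-y)=tc^Th+w_1+g^Tv\ge kt+w_1-\Gamma>0 .$$

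In Case II, (4.1) and (4.2) give $c^T(z-y)>n-\|w\|_1>0$. ∎

The first consequence concerns 1-ceiling points in their original sense.

**Theorem 3** Let $\Delta$ be a positive integer.

(a) Suppose that $A$ and $b$ are integer and all $|a_{ij}|\le\Delta$. Then every optimal solution of $(ILP)$ is a 1-ceiling point of a constraint $(i)$ with

$$\delta_i\le22\,n!\,\Delta^{n-2}.$$

(b) For $n\ge3$ and $\Delta\ge4$ there is a bounded problem of this kind with a unique optimal solution $y$ such that, for every optimal $\bar x$,

$$\rho_1(y)\ge\tfrac12\big((\Delta-1)^{n-2}-1\big).$$

**Proof:** (a) Apply Lemma 3b with $k=1$ and $\varepsilon=1/\Delta$, so that $r=22\,n!\,\Delta^{n-2}$. If $\rho_1(y)>r$, the resulting point $z$ has $s_i(z)>-\|a_i\|_\infty/\Delta\ge-1$ for every loose constraint. These slacks are integers and hence nonnegative. So $z$ is feasible and better than $y$, a contradiction.

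(b) Let $L\equiv(\Delta-1)^{n-2}-1\ge2$, and consider the polytope

$$\Delta x_1+x_j-\Delta x_{j+1}\le\Delta,\qquad \Delta x_1-x_j+(\Delta-1)x_{j+1}\le\Delta\qquad(2\le j\le n-1), \tag{4.3}$$

$$x_2\le L, \tag{4.4}$$

$$\pm x_j\le\Delta x_2\qquad(j\ne2). \tag{4.5}$$

Any solution of (4.3) with $x_1\ge1$ satisfies

$$(\Delta-1)x_{j+1}\le x_j\le\Delta x_{j+1}\qquad(2\le j\le n-1). \tag{4.6}$$

Suppose that a feasible integer point has $x_1\ge1$. Then $x_2\ge1$ by (4.5). By (4.6), all its components are at least 1, and so $x_2\ge(\Delta-1)^{n-2}>L$, which is impossible. Thus every feasible integer point has $x_1\le0$. By (4.5) it also has $x_2\ge0$, with equality only at the origin. Therefore $y=0$ is the unique integer optimum of $x_1-\gamma x_2$ for every $\gamma>0$.

To choose $\gamma$, note that (4.3) defines a cone $C$ with apex $e_1$. A point of $C$ with $x_1\ge1$ has $0\le x_j\le x_2$ for $j\ge3$, by (4.6). Adding the two inequalities with $j=2$ shows that it also has $2\Delta(x_1-1)\le x_3\le x_2$. On the other hand, the point with $x_1=x_2=1$ and $x_j=(\Delta-\frac12)x_{j+1}$ for $2\le j\le n-1$ satisfies (4.3) strictly. Hence there is a rational $\mu\in(0,1/(2\Delta)]$ such that, for every $s\geq 0$, the maximum of $x_1$ on $C\cap\{x_2=s\}$ is $1+\mu s$.

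Take $\gamma=\mu/2$. Every maximizer of $x_1-\gamma x_2$ on $C\cap\{0\le x_2\le L\}$ has $x_2=L$ and $x_1=1+\mu L$, and all its components lie in $[0,L]$. These maximizers satisfy (4.5), so they are exactly the optimal solutions $\bar x$. At each of them the constraints (4.5) have

$$\delta_i\ge\frac{(\Delta-1)L}{\Delta+1}\ge\frac L2 .$$

The constraints (4.3) and (4.4) are loose for $k=1$, which completes the proof. ∎

Apart from [SH], the closest earlier results are the proximity theorems. For integer $A$, Cook, Gerards, Schrijver and Tardos [CG] show that some optimal $y$ satisfies $\|y-\bar x\|_\infty\le n\Delta_{n-1}$, where $\Delta_{n-1}$ is the largest absolute minor of order $n-1$ of the full constraint matrix. This form of their bound is recorded by Celaya, Kuhlmann, Paat and Weismantel [CK], who replace $n$ by $(4n+2)/9$ when $b$ is integer and $\bar x$ is a vertex. The idea of finding a lattice point near the segment by a volume argument, and then using integrality of the slacks, appears in [CK, Lemma 2].

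Through Lemma 1a(a), these theorems give some optimal solution a search radius of order $\Delta^{n-1}$ for fixed $n$. Theorem 3 saves a factor of $\Delta$ and covers every optimal solution. No bound on $\|y-\bar x\|_\infty$ can give this saving. To see this, maximize $x_1$ subject to $x\geq 0$, $x_1\le(\Delta-1)^{n-1}-1$, and the inequalities (4.6) for $1\le j\le n-1$. The only integer solution is 0, so $\|y-\bar x\|_\infty=(\Delta-1)^{n-1}-1$. The proximity bounds can still be the smaller ones when $\Delta$ is small relative to $n$, or when the minors are small.

The second consequence of Lemma 3b is that any increase in the reach removes the dependence on the data. The accompanying lower bound uses an averaging argument of Minkowski–Hlawka type (see [Ca]).

**Theorem 4** Let $n\ge3$, $0<\varepsilon\le n-1$ and $k=1+\varepsilon$. Then

$$\frac1{4n^2F(2\varepsilon)}-k\ \le\ R_n(k)\ \le\ \frac{22\,k\,n(n-1)}{F(\varepsilon)} .$$

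In particular, for $0<\varepsilon\le1/2$,

$$\frac{(n-2)!}{4n^2(2\varepsilon)^{n-2}}-\frac32\ \le\ R_n(1+\varepsilon)\ \le\ \frac{33\,n!}{\varepsilon^{n-2}} .$$

The lower bounds hold even among bounded problems in which $y$ and $\bar x$ are unique.

**Proof:** If the upper bound failed, Lemma 3b would give a feasible integer point better than $y$.

For the lower bound we may assume that $\varepsilon$ is rational, since $F$ is continuous and $\rho_k(y)$ is nonincreasing in $k$. Put

$$T\equiv2\nu^2,\qquad L\equiv\Big\lceil\frac1{2F(2\varepsilon)}\Big\rceil .$$

Since $3\le T+1\le2n^2$, it suffices to construct a problem with $\rho_k(y)\ge L/(T+1)-k$. We may assume that this number is positive.

Choose $\theta=(\theta_3,\dots,\theta_n)$ uniformly from $(-1/\nu,1/\nu)^\nu$. For an integer $q\ge T$, the numbers $q\theta_j$ are independent and uniform on an interval of length at least $4\nu$. Modulo 1, the vector $q\theta$ therefore has density at most $(1+1/(4\nu))^\nu<2$. So the probability that $q\theta$ lies within $\ell_1$ distance $\varepsilon$ of $\mathbb Z^\nu$ is less than $2F(2\varepsilon)$.

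There are at most $L-1<1/(2F(2\varepsilon))$ integers $q$ in $[T,L]$. Hence for some $\theta$ the distance exceeds $\varepsilon$ for all of them. This is an open condition, so $\theta$ may be taken rational. Now choose a rational $\gamma>0$ so small that $\|\theta\|_1+2\gamma\le1$, that $2\gamma LT\le k$, and that

$$\min_{p\in\mathbb Z^\nu}\|p-q\theta\|_1>\varepsilon+2\gamma L\qquad\text{for all integers }q\in[T,L]. \tag{4.7}$$

Consider maximizing $x_1-\gamma x_2$ subject to

$$x_1-2\gamma x_2+\sum_{j\ge3}|x_j-\theta_jx_2|\le k,\qquad x_2\le L, \tag{4.8}$$

$$\pm Tx_1\le x_2,\qquad \pm x_j\le2x_2\quad(j\ge3). \tag{4.9}$$

The first inequality stands for $2^\nu$ linear constraints, each with $\|a_i\|_\infty=1$. Since $L>k$, all constraints in (4.8) have slack at least $k\|a_i\|_\infty$ at the origin.

A feasible integer point with $x_1\ge1$ would have $T\le x_2\le L$ and $\sum_{j\geq 3}|x_j-\theta_jx_2|\le\varepsilon+2\gamma L$, contrary to (4.7). Also, (4.9) gives $x_2\ge0$, with equality only at the origin. So $y=0$ is the unique integer optimum.

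By (4.8), the objective is at most $k+\gamma L$, with equality only at

$$\bar x=(k+2\gamma L,\ L,\ L\theta).$$

This point satisfies (4.9) and hence is the unique optimum of the relaxation. Indeed, the constraints $\pm Tx_1\le x_2$ have

$$\delta_i\ge\frac{L-T(k+2\gamma L)}{T+1}\ge\frac L{T+1}-k,$$

and the remaining ones have $\delta_i\ge L/3$. Since the constraints (4.8) are loose, the bound on $\rho_k(y)$ follows. ∎

**Corollary 4a** For every $n\ge3$, $R_n(1)=\infty$, even among bounded problems in which $y$ and $\bar x$ are unique.

**Proof:** Use $\rho_1(y)\ge\rho_{1+\varepsilon}(y)$ and let $\varepsilon\to0$ in Theorem 4. ∎

Thus the conjecture cannot be repaired by enlarging the hypercube by a factor depending only on $n$, even if just one optimal solution is sought.

## 5. Reach Proportional to the Dimension

Theorem 1 gives $R_n(n)\le1$, whereas $R_n(3/2)$ grows faster than exponentially with $n$. This section shows that the radius becomes bounded at a reach of about $n/4$. The constant $1/4$ is the mean distance from a real number to the nearest integer. It enters through an averaging argument like the one behind Plotkin's bound for codes [Pl]. Here we must also keep the rounding from lowering the objective.

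Fix $\eta\in(0,1/8]$. Let

$$\psi(x)\equiv\frac14-\operatorname{dist}(x,\mathbb Z)=\frac2{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos2\pi lx}{l^2}.$$

Let $\phi$ be the continuous, odd, 1-periodic function that equals $-x$ for $|x|\le\frac12-\eta$ and is linear on $[\frac12-\eta,\frac12+\eta]$. Being continuous and piecewise linear, $\phi$ has an absolutely convergent Fourier series.

**Lemma 5a** There is a number $r>2/\eta$, depending only on $\eta$, with the following property. For every $n$, every $h\in\Re^n$ and every nonzero $c\ge0$, some $t\in[2/r,\eta]$ satisfies

$$X(t)\equiv\frac1n\sum_j\psi(th_j)>-\eta\qquad\text{and}\qquad Y(t)\equiv\frac1{\|c\|_1}\sum_jc_j\phi(th_j)>-\eta .$$

**Proof:** Let $t$ be random with density $1/(\Lambda t)$ on $[2/r,\eta]$, where $\Lambda\equiv\ln(\eta r/2)$. There is an absolute constant $C$ such that, for $0<u_0<u_1$,

$$\int_{u_0}^{u_1}\frac{\cos u}{u}\,du\ge-C\qquad\text{and}\qquad\Big|\int_{u_0}^{u_1}\frac{\sin u}u\,du\Big|\le C .$$

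Hence $E\cos\omega t\ge-C/\Lambda$ and $|E\sin\omega t|\le C/\Lambda$ for every real $\omega$. The cosine coefficients of $\psi$ are nonnegative and sum to $1/4$, so

$$EX\ge-\frac C{4\Lambda}. \tag{5.1}$$

Both $X$ and $Y$ are sums of exponentials $e^{\mathrm i\omega t}$ whose coefficients have absolute sum at most some $M$ depending only on $\eta$. For integers $p,q\ge0$, the same holds for $X^pY^q$ with the bound $M^{p+q}$. If $q$ is odd, this product is an odd function of $t$, so each exponential may be replaced by its odd part $\mathrm i\sin\omega t$. Thus

$$|E\,X^pY^q|\le\frac{CM^{p+q}}\Lambda\qquad(q\text{ odd}). \tag{5.2}$$

Suppose the lemma is false, and take a sequence of counterexamples with $r\to\infty$. Along a subsequence, the laws of $(X,Y)$ converge weakly to a probability measure $P$ on $[-1,1]^2$.

By (5.2), all moments of $P$ that are odd in $Y$ vanish. A measure on the square is determined by its moments, so $P$ is invariant under $Y\mapsto-Y$. By (5.1), the mean of $X$ under $P$ is nonnegative, so $P(X\ge0)>0$. By the symmetry, $P(X\ge0,\ Y\ge0)>0$.

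However, the open set $\{X>-\eta,\ Y>-\eta\}$ has probability zero under every law in the sequence, and hence under $P$. This is a contradiction. ∎

**Theorem 5** Let $\alpha>0$ be fixed.

(a) If $\alpha<1/4$, then $\displaystyle\liminf_{n\to\infty}\frac1n\ln R_n(1+\alpha n)\ge\frac{(1-4\alpha)^2}2$.

(b) If $\alpha>1/4$, then $\displaystyle\sup_nR_n(1+\alpha n)<\infty$.

**Proof:** (a) Hoeffding's inequality [Ho] states that a sum of $\nu$ independent variables with values in $[0,1]$ falls at least $s\geq 0$ below its mean with probability at most $\exp(-2s^2/\nu)$. For large $n$ it gives

$$F(2\alpha n)\le\exp\Big(-\frac{(\nu-4\alpha n)^2}{2\nu}\Big).$$

Now apply the lower bound of Theorem 4.

(b) We may assume $\alpha\le1$. Put $\eta\equiv(\alpha-\frac14)/6$ and $k\equiv1+\alpha n$, and take $r$ from Lemma 5a. Suppose that $\rho_k(y)>r$. Reflect coordinates so that $c\ge0$, and let $t$ be given by the lemma for $h=\bar x-y$.

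Choose $v_j\in(-\frac12+\eta,\frac12+\eta]$ so that $th_j+v_j$ is an integer. If $v_j\le\frac12-\eta$, then $\phi(th_j)=\phi(-v_j)=v_j$. Otherwise $v_j$ exceeds the maximum of $\phi$. So $v_j\ge\phi(th_j)$ in both cases. Also $|v_j|\le\operatorname{dist}(th_j,\mathbb Z)+2\eta$. The lemma therefore yields

$$c^Tv>-\eta\|c\|_1\qquad\text{and}\qquad\|v\|_1<\big(\tfrac14+3\eta\big)n .$$

Form $w$ from $v$ by adding 1 in the $\lceil\eta n\rceil$ coordinates where $c_j$ is largest. This raises the objective by at least $\eta\|c\|_1$, so $c^Tw>0$. Moreover $\|w\|_\infty\le2\le rt$. Since $kt\le2\eta n$,

$$\|w\|_1<1+\big(\tfrac14+4\eta\big)n=k-2\eta n\le k(1-t).$$

By Lemma 1a(b) and (c), the integer point $y+th+w$ is feasible and better than $y$. This contradiction shows that $R_n(k)\le r$ for all $n$. ∎

## 6. Underlying Assumptions

The upper bounds need $c\ne0$, since otherwise every feasible point is optimal. They do not require the feasible region to be bounded or full-dimensional, or $\bar x$ to be a vertex. The examples behind the lower bounds are bounded and full-dimensional, so they fall within the setting of [SH]. As in [SH, Theorem 4], the constraint produced may be a nonnegativity constraint.

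One difference from the planar theorem arises when $\bar x$ has integer components, so that there are several $UHC[\bar x]$'s. The planar theorem provides a single constraint meeting all of them, whereas the constraint in Theorem 1 may depend on the hypercube chosen. In higher dimensions this dependence is unavoidable, whatever the reach.

**Theorem 6** For every $n\ge3$ and $k\ge1$ there is a bounded $(ILP)$, with unique optimal solutions $y$ and $\bar x$, such that $y$ is not a $CP_k(i)$ for any constraint $(i)$ that meets every $UHC[\bar x]$.

**Proof:** We may assume that $k$ is rational. Take an integer $M>k$, and in Lemma 2a let

$$G\equiv[0,1]\times\{1\}\times\{M\}\times\{0\}^{n-3},\qquad u\equiv(\tfrac12,1,M,0,\dots,0).$$

The second coordinate shows that the only nonzero integer points of $P_2$ are the two endpoints of $G$. Neither lies in $P_1$, because $u$ is the only point of $P_1$ with $x_3=M$. So the lemma applies.

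If $y=CP_k(i)$, then $(i)$ does not meet $y+G$. Since $(i)$ holds at $\bar x\in y+G$, it holds strictly on all of $y+G$. In each coordinate $j\ge2$, extend $y+G$ by one unit in a direction in which $a_{ij}x_j$ does not increase. The result is a $UHC[\bar x]$ that $(i)$ does not meet. ∎

The reach in Theorem 1 (for $n\geq 3$), the exponent $n-2$ in Theorems 3 and 4, and the constant $1/4$ in Theorem 5 are sharp. We do not claim that the factors depending only on $n$ are sharp. For $\varepsilon\le1/2$, the leading terms of the two bounds in Theorem 4 differ by $2^{n-2}$ times a polynomial in $n$. For $n=2$, Theorem 3 gives the radius 44, whereas [SH, Theorem 4] gives the radius 1. Theorem 5 does not cover $\alpha=1/4$.

## 7. Summary of Results with an Example

The results can be seen in a small problem. For an integer $N\ge5$, consider

$$
\begin{array}{lrll}
\text{maximize}&8Nx_1-x_2&&\\
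\text{subject to}&4Nx_1-3x_2+4Nx_3&\le12N&\quad(1)\\
&4Nx_1+x_2-4Nx_3&\le4N&\quad(2)\\
&x_2&\le N&\quad(3)\\
&x_1-x_2+x_3&\le2&\quad(4)\\
&x_1-x_2-x_3&\le0&\quad(5)
\end{array}
$$

with $x\ge0$ and integer. The objective is the sum of the left sides of (1), (2) and (3). So $(LP_R)$ has the unique optimum $\bar x=(9/4,N,3/2)$, the feasible point at which these three constraints bind.

Suppose a feasible point has $x_1\ge2$. Adding (4) and (5) gives $x_2\ge1$. Then (2) gives $x_3>1$, while (1) and (3) give $x_3\le7/4$. Hence every feasible integer point has $x_1\le1$. The best value is attained only when $x_1=1$ and $x_2=0$, and then (4) and (5) force $x_3=1$. The unique integer optimum is $y=(1,0,1)$.

| Constraint | $s_i(y)/\Vert a_i\Vert_\infty$ | Distance $\delta_i$ from $\bar x$ |
|---|---|---|
| (1), (2) | $1$ | $0$ |
| (3) | $N$ | $0$ |
| (4) | $0$ | $(4N-7)/12$ |
| (5) | $0$ | $(4N-3)/12$ |
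| $x_1\ge0$ | $1$ | $9/4$ |
| $x_2\ge0$ | $0$ | $N$ |
| $x_3\ge0$ | $1$ | $3/2$ |

The point $y$ is a 1-ceiling point only of (4), (5) and $x_2\ge0$. All three lie at distance greater than 1 from $\bar x$, so a search confined to the 1-ceiling points of the constraints meeting a $UHC[\bar x]$ misses the optimum. With $\Delta=4N$, the search radius is $(\Delta-7)/12$. It is unbounded, as in Corollary 4a, and it grows linearly in $\Delta$, the fastest rate that Theorem 3 permits for $n=3$. With any reach greater than 1, the optimum of this problem is found on the binding constraints (1) and (2). For a general three-variable problem, reach $1+\varepsilon$ may require a radius of order $1/\varepsilon$, and the least reach for which one unit hypercube always suffices is 3.
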